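# Optimal error rates for sparse (group) learning with arbitrary convex Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal error bounds for L1, Slope and Group L1-L2 estimators with a Lipschitz loss assume that the loss depends on the coefficients through one linear form. This assumption gives uniform convergence of the empirical loss, which can fail for general convex losses. We show that the bounds hold without it. For any convex Lipschitz loss whose expectation has restricted curvature, the squared L2 error is of order $d/n$. Here $d\asymp k\log(ep/k)$ for L1 and Slope, and $d\asymp s\log(eG/s)+m$ for $s$ active groups out of $G$, where $m$ is the total size of the $s$ largest groups. It suffices that the subgradients have bounded second moments in every direction, or that $n\gtrsim d^2$. The latter threshold is sharp up to logarithms. The result covers multiclass and structured support vector machines with no explicit dependence on the number of labels. The same argument gives the least-squares rate for every convex loss with sub-Gaussian subgradients, over every convex set. Prediction behaves differently: the excess risk of the L1 estimator can be of order $k\sqrt{\log(p)/n}$ for every regularization parameter. We prove that averaging the estimator over half-samples restores the rate $k\log(p)/n$.

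## 1 Introduction

Let $z_1,\dots,z_n$ be independent copies of an observation $z$, and let $f(\beta,z)$ be a loss which is convex in $\beta\in\mathbb R^p$. We write
$$\mathcal L(\beta)=\mathbb E f(\beta,z),\qquad \mathcal L_n(\beta)=\frac1n\sum_{i=1}^n f(\beta,z_i),\qquad \beta^*\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\mathcal L(\beta).$$
When the theoretical minimizer $\beta^*$ is sparse, it is commonly estimated by solving
$$\min_{\beta\in\mathbb R^p}\ \mathcal L_n(\beta)+\Omega(\beta).\tag{1}$$

We treat three regularizations with one notation. The coordinates are split into $G$ disjoint groups, and $\beta^*$ is supported on at most $s\ge1$ of them. The L2 norms of the groups of a vector $\beta$, in decreasing order, are $|\beta|_{(1)}\ge\dots\ge|\beta|_{(G)}$. Plain sparsity corresponds to groups of size one, in which case $G=p$ and we write $k$ for $s$. For weights $\lambda_1\ge\dots\ge\lambda_G$ given in Section 3, the L1, Slope and Group L1-L2 regularizations are respectively
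$$\Omega(\beta)=\lambda_k\|\beta\|_1,\qquad \Omega(\beta)=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\qquad \Omega(\beta)=\lambda_s\sum_{j=1}^G|\beta|_{(j)}.\tag{2}$$
The first two use groups of size one.

Dedieu (2019) studies these estimators for losses of the form $\phi(\langle x,\beta\rangle;y)$ with $\phi$ convex and Lipschitz. He assumes curvature of the theoretical loss only, and aims at the rates of least squares. This raises the question of whether convexity, the Lipschitz property and theoretical curvature are enough by themselves. Many losses in use involve a large, or even exponential, number of linear forms. For those, the usual proof is unavailable: Feldman (2016) showed that uniform convergence over an L1 ball can require $n\gtrsim p$.

**What this paper is about:** We answer this question for estimation and for prediction.

- *Estimation needs no linear structure.* Restricted strong convexity of the empirical loss follows from that of the theoretical loss and from moment bounds on subgradients at fixed points (Theorem 2). All three estimators then reach the least-squares rates (Theorem 4). The same holds over an arbitrary convex set (Theorem 5).
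- *The sample size requirement is sharp.* Under the Lipschitz assumption alone, the L1 estimator reaches this rate when $n\gtrsim k^2\log^2p$. It can miss the rate by a polynomial factor when $n$ is polynomially smaller than $k^2$ (Theorem 6).
- *Prediction does need structure.* The excess risk of the L1 estimator can decay like $n^{-1/2}$ while its squared error decays like $n^{-1}$ (Theorem 6). Averaging over half-samples removes this gap (Theorem 7).

The main tool is Theorem 3. On any convex set, two tangent planes of a convex loss form a hinge loss which lies below it and has at least the same theoretical minimum on that set.

**Organization of the paper:** Section 2 reviews earlier results and Section 3 states the assumptions. Section 4 contains the estimation bounds, and Section 5 extends them to general convex sets. Section 6 gives the lower bounds and treats the excess risk. All proofs are in the appendices.

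## 2 Related work

For least squares, the minimax rate $(k/n)\log(ep/k)$ (Raskutti et al., 2011) is attained by Lasso and Slope (Bellec et al., 2018). Lounici et al. (2011) give the lower bound for groups. Lipschitz losses of one linear form are studied by van de Geer (2008), Belloni and Chernozhukov (2011) and Peng et al. (2016). The factor $\log(ep/k)$ appears for such losses in Alquier et al. (2019), Dedieu (2019) and Chinot et al. (2020). These analyses bound the deviation between the empirical and theoretical losses uniformly near $\beta^*$.

With $K$ linear forms, uniform bounds cost a factor $\sqrt K$ by vector contraction (Maurer, 2016), or a power of $\log K$ by covering arguments (Lei et al., 2019). The framework of Negahban et al. (2012) allows general differentiable convex losses. It takes restricted strong convexity of the *empirical* loss as a hypothesis, to be checked model by model.

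For general convex losses, empirical minimization can fail to generalize (Shalev-Shwartz et al., 2010; Feldman, 2016). Carmon et al. (2024) determine its sample complexity, which is linear in $p$. Fast sparse rates have instead been obtained by sequential algorithms (Agarwal et al., 2012; Gaillard and Wintenberger, 2018). For instance, the multi-stage method of Agarwal et al. reaches $k\log(p)/n$ when tuned with the sparsity and the curvature. We know of no earlier bound of this order for Problem (1) with a general convex loss.

Our proof of Theorem 3 builds on three known ideas. Guigues et al. (2017) linearize at a theoretical minimizer to bound the optimal value of a sampled program. Carmon et al. (2024) exploit the non-negativity of Bregman divergences. Mendelson (2015) uses truncation to obtain one-sided bounds under weak moments. The new step is to reduce to a different hinge loss on each piece of a coarse Euclidean cover, with a failure probability small enough to pay for the cover.

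## 3 Framework of study

We use $c,C,C_0,C_1$ for positive absolute constants, and $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. A *score at $\beta$* is a measurable map $g$ with $g(z)\in\partial f(\beta,z)$ almost surely. The point $\beta$ is always deterministic in this definition. We fix a radius $r^*>0$ and a level $\delta\in(0,1)$.

**Assumption 1 (Convex loss).** The function $f(\cdot,z)$ is finite and convex on $\mathbb R^p$, and $f(\beta,\cdot)$ is integrable for every $\beta$.

Let $L\in(0,\infty]$ be a Lipschitz constant of all the functions $f(\cdot,z)$ for the L1 norm. Every subgradient then has entries in $[-L,L]$. Here are three examples.

**Multiclass and structured SVM.** For a finite label set $\mathcal Y$, a cost $\ell$ and a feature map $\Phi$, take
$$f(\beta,(x,y))=\max_{y'\in\mathcal Y}\big\{\ell(y,y')+\langle\beta,\Phi(x,y')-\Phi(x,y)\rangle\big\}.$$
If $\|\Phi\|_\infty\le1$ then $L=2$, whatever the size of $\mathcal Y$.

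**Multinomial regression and conditional random fields.** Replacing the maximum by a log-sum-exp leaves $L$ unchanged.

**Two-stage linear programs.** The optimal recourse cost, as a function of the first-stage decision $\beta$, is a maximum of affine functions indexed by the vertices of a dual polytope.

**Assumption 2 (Sub-Gaussian entries).** Every score $g$ at a point within L2 distance $r^*$ of $\beta^*$ satisfies $\|\langle g(z),u\rangle\|_{\psi_2}\le M$ for every unit vector $u$ supported on a single group.

The groups may be arbitrarily dependent. For groups of size one, Assumption 2 holds with $M=2L$. We also let $\sigma>0$ be such that $\mathbb E\langle g(z),u\rangle^2\le\sigma^2$ for all these scores and all unit vectors $u\in\mathbb R^p$.

Let $m_j$ be the total size of the $j$ largest groups. We define
$$d_j=m_j+j\log\frac{eG}{j\delta},\qquad \lambda_j=C_0M\sqrt{\frac{d_j}{jn}},\qquad d=d_s,\qquad \Lambda=\sqrt s\,\lambda_s=C_0M\sqrt{\frac dn},$$
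where $C_0$ is fixed in Lemma 1. The sequence $(\lambda_j)$ is non-increasing. For $a>0$, consider the cone
$$\Gamma(a)=\{h:\ \Omega(h)\le a\Lambda\|h\|_2\}.$$
For L1 regularization, it is $\{h:\|h\|_1\le a\sqrt k\|h\|_2\}$.

**Assumption 3 (Restricted curvature).** For some $\kappa>0$ and all $h\in\Gamma(12)$ with $\|h\|_2\le r^*$,
$$\mathcal L(\beta^*+h)-\mathcal L(\beta^*)\ge\kappa\|h\|_2^2 .$$

Dedieu (2019) derives an inequality of this form from a restricted eigenvalue condition on $\nabla^2\mathcal L(\beta^*)$. We do not need $\mathcal L$ to be differentiable.

**Assumption 4 (Growth condition).** We have $r_n\le r^*$, where, for a large enough absolute constant $C_1$,
$$r_n=\frac{C_1}{\kappa}\sqrt{\frac dn}\left(M+\min\Big\{\sigma,\ \frac{Ld}{\sqrt n}\Big\}\right).\tag{3}$$

## 4 Statistical analysis

The bounds of this section hold simultaneously for all $\hat\beta$ such that
$$\mathcal L_n(\hat\beta)+\Omega(\hat\beta)\le\mathcal L_n(\beta^*)+\Omega(\beta^*).\tag{4}$$
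This includes every solution of Problem (1), with or without an additional constraint satisfied by $\beta^*$. We write $\hat h=\hat\beta-\beta^*$.

Since $0\in\partial\mathcal L(\beta^*)$, there is a score $g^*$ at $\beta^*$ with mean zero (Fact 1 in Appendix A). We define
$$D(h,z)=f(\beta^*+h,z)-f(\beta^*,z)-\langle g^*(z),h\rangle\ \ge0,\qquad D_n(h)=\frac1n\sum_{i=1}^nD(h,z_i).\tag{5}$$
Note that $\mathbb ED(h,z)=\mathcal L(\beta^*+h)-\mathcal L(\beta^*)$.

### 4.1 Cone conditions

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, every $\hat\beta$ satisfying (4) has*
$$\hat h\in\Gamma(6)\qquad\text{and}\qquad D_n(\hat h)\le2\Lambda\|\hat h\|_2 .$$

The proof is in Appendix B.

**Connection with prior work:** This step involves only the score at $\beta^*$. It follows the argument of Bellec et al. (2018) and Dedieu (2019).

### 4.2 Restricted strong convexity conditions

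**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\delta/2$,*
$$D_n(h)\ge\frac{\kappa}{32}\min\big\{\|h\|_2^2,\ r^*\|h\|_2\big\}\qquad\text{for all }h\in\Gamma(6)\text{ with }\|h\|_2\ge r_n .$$

**Connection with prior work:** For Lipschitz losses, such a condition is usually obtained by showing that $D_n$ is close to its expectation on the cone. That is false under our assumptions. Theorem 6(a) below yields a point of the cone where $D_n\lesssim k\log(p)/n$, while the theoretical excess loss is of order $k\sqrt{\log(p)/n}$.

**Deriving the condition:** We compare the *minima* of the empirical and theoretical losses over convex sets. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the data.

**Theorem 3.** *Let $D$ be any loss satisfying Assumption 1, with empirical mean $D_n$. Suppose that $D(0,z)=0$ and that $D(\cdot,z)\ge0$ on a compact convex set $T\ni0$. Let $\mu,B>0$ be such that every score $\gamma$ of $D$ at a point of $T$ satisfies*
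$$\text{(i)}\ \ \mathbb E\sup_{h\in T}\frac1n\sum_{i=1}^n\varepsilon_i\langle\gamma(z_i),h\rangle\le\frac\mu{24},\qquad\qquad\text{(ii)}\ \ \sup_{h\in T}\mathbb E\big(\langle\gamma(z),h\rangle-B\big)_+\le\frac\mu4 .$$
*Then, for every non-empty closed convex set $\mathcal C\subset T$ on which $\mathbb ED(\cdot,z)\ge\mu$,*
$$\mathbb P\Big(\min_{h\in\mathcal C}D_n(h)<\frac\mu4\Big)\le\exp\Big(-\frac{n\mu}{24B}\Big).$$

Both hypotheses concern linear functions of $h$ only. The set we need to control is part of a sphere, so it is not convex. However, it is covered by few convex sets which stay away from the origin. Let $w(T)=\mathbb E\sup_{h\in T}\langle Z,h\rangle$, with $Z\sim\mathcal N(0,I_p)$, denote the Gaussian width.

**Corollary 1.** *In the setting of Theorem 3, suppose that $T$ lies in the L2 ball of radius $r$. Suppose also that $\mathbb ED(h,z)\ge\kappa\|h\|_2^2$ for all $h\in T$ with $\|h\|_2\ge r/2$, and that (i) and (ii) hold with $\mu=\kappa r^2/4$. Then*
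$$\mathbb P\Big(\exists h\in T:\ \|h\|_2=r,\ D_n(h)<\frac{\kappa r^2}{16}\Big)\le\exp\Big(C\frac{w(T)^2}{r^2}-\frac{n\kappa r^2}{96B}\Big).$$
*If all the scores satisfy $\mathbb E\langle\gamma(z),u\rangle^2\le v^2$ for unit vectors $u$, then (ii) holds with $B=4v^2/\kappa$.*

Theorems 2 and 3 and Corollary 1 are proved in Appendix C.

### 4.3 Upper bounds for coefficients estimation

**Theorem 4.** *Let $\Omega$ be any of the three regularizations in (2), and let Assumptions 1–4 hold. With probability at least $1-\delta$, every $\hat\beta$ satisfying (4) has*
$$\|\hat\beta-\beta^*\|_2\le\frac{C_1}{\kappa}\sqrt{\frac dn}\left(M+\min\Big\{\sigma,\ \frac{Ld}{\sqrt n}\Big\}\right)\qquad\text{and}\qquad\Omega(\hat\beta-\beta^*)\le6\Lambda r_n .$$

The proof is in Appendix D.

**Discussion for L1 and Slope:** Take $M=2L$. If $\sigma\lesssim L$, or if $n\gtrsim d^2$, the bound reads
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{L^2}{\kappa^2}\cdot\frac{k\log(ep/k)+k\log(1/\delta)}{n}.$$
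For a structured SVM with bounded features and $n\gtrsim d^2$, the label set matters only through the theoretical curvature. The Slope weights depend on none of $k$, $\kappa$ and $\sigma$.

**Discussion for Group L1-L2:** For fixed $\delta$, and when the minimum in (3) is at most of order $M$, the squared error is of order $(M/\kappa)^2\{s\log(eG/s)+m_s\}/n$.

For fixed $\delta$, and groups of equal size, neither rate can be improved. Indeed, the absolute loss in the standard Gaussian linear model satisfies Assumptions 1–3 with $M,\sigma,\kappa,r^*$ of order one. The lower bounds recalled in Section 2 therefore apply.

## 5 Connection with least-squares

Theorem 3 does not use sparsity. For least squares over a convex set, the standard error bound is a fixed point of the local Gaussian width (see, for instance, Chatterjee, 2014). The same bound holds for every convex loss with sub-Gaussian scores. In this section $\beta^*$ only needs to minimize $\mathcal L$ over the constraint set.

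**Theorem 5.** *Let Assumption 1 hold, let $\Theta$ be closed and convex, and let $\beta^*$ minimize $\mathcal L$ over $\Theta$. For $r>0$, put $T=\{h\in\Theta-\beta^*:\|h\|_2\le r\}$. Suppose that:*

- *$\mathcal L(\beta^*+h)-\mathcal L(\beta^*)\ge\kappa\|h\|_2^2$ for all $h\in T$;*
- *every score $g$ at a point of $\beta^*+T$ has $\|\langle g(z),u\rangle\|_{\psi_2}\le\sigma$ for all unit vectors $u$;*
- *$\kappa r^2\sqrt n\ge C\sigma\big(w(T)+r\sqrt{\log(2/\delta)}\big)$.*

*Then, with probability at least $1-\delta$, every $\hat\beta\in\Theta$ with $\mathcal L_n(\hat\beta)\le\mathcal L_n(\beta^*)$ satisfies $\|\hat\beta-\beta^*\|_2<r$.*

The proof is in Appendix D.

**Discussion:** Every computation of a local Gaussian width now applies to all these losses. For example, let $\beta^*$ be a $p_1\times p_2$ matrix of rank $\varrho$, and let $\Theta$ be the nuclear norm ball with $\beta^*$ on its boundary. Then $w(T)^2\lesssim r^2\varrho(p_1+p_2)$ (Chandrasekaran et al., 2012). For fixed $\delta$, the squared error is thus of order $(\sigma/\kappa)^2\varrho(p_1+p_2)/n$.

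## 6 Lower bounds and excess risk

### 6.1 Two limitations of L1 regularization

**Theorem 6.** *Let $n$ exceed an absolute constant, and let $8\le k\le n$ and $n^2\le p\le e^n$. In each case below, there are a distribution and a convex loss with $L=4$ such that $\beta^*$ is $k$-sparse and*
$$\mathcal L(\beta^*+h)-\mathcal L(\beta^*)\ge\tfrac14\|h\|_2^2\qquad\text{whenever }\|h\|_\infty\le1.\tag{6}$$
*With probability at least $1-1/n$, the stated bound holds for every $\lambda\ge0$ and every minimizer $\hat\beta$ of $\mathcal L_n(\beta)+\lambda\|\beta\|_1$.*

*(a) Without further conditions,*
$$\mathcal L(\hat\beta)-\mathcal L(\beta^*)\ge c\,k\sqrt{\frac{\log p}{n}} .$$

*(b) If $k\ge192\sqrt{n\log p}$,*
$$\|\hat\beta-\beta^*\|_2^2\ge c\Big(\frac{k^2}{n\log p}\Big)^{1/9}\,\frac{k\log p}{n}.$$

The proof is in Appendix E. Since all $\lambda$ are covered at once, so are data-driven choices of $\lambda$. By Lagrange duality, so is an added L1 constraint.

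**Discussion:** When $n\gtrsim d^2$, Theorem 4 and the Lipschitz property bound the excess risk by $L\|\hat h\|_1\lesssim k\sqrt{\log(p)/n}$. Part (a) shows that this crude bound is attained, even though the L2 error is optimal.

Part (b) shows that the minimum in (3) cannot be dropped. Under the Lipschitz assumption alone, the L1 estimator is guaranteed to reach the least-squares rate from $n\approx k^2$ onwards and not before, up to logarithms. We do not claim that the exponent $1/9$ is optimal.

### 6.2 Averaging over half-samples

Let $R\ge\|\beta^*\|_1$. For $I\subset\{1,\dots,n\}$, let $\hat\beta_I$ be the L1 or Slope estimator computed from $(z_i)_{i\in I}$ under the constraint $\|\beta\|_1\le2R$, with $|I|$ in place of $n$ in the weights. Ties are broken by any fixed measurable rule, and $\hat\beta_\emptyset=0$. We define
$$\bar\beta=2^{-n}\sum_I\hat\beta_I .$$

**Theorem 7.** *Let $L<\infty$ and $M=2L$. Under Assumptions 1 and 3, and if $4r_n\le r^*$,*
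$$\mathbb E\,\mathcal L(\bar\beta)-\mathcal L(\beta^*)\le16\Lambda r_n+12LR\big(2\delta+e^{-n/8}\big).$$

The proof is in Appendix F.

**Discussion:** Suppose that $L$ and $\kappa$ are of order one and that $n,R\le p$, and take $\delta=p^{-2}$. For $n\ge d^2$, the bound is of order $k\log(p)/n$. Averaging $N$ randomly drawn half-samples instead of all of them adds at most $2LR\sqrt{p/N}$ to the expected risk, so polynomially many suffice.

The estimator $\bar\beta$ is a form of bagging (Breiman, 1996), whose stabilizing effect is quantified by Soloff et al. (2024). Our proof shows that the cost of leaving out one point is controlled by a *linear* Rademacher average.

### 6.3 Summary

Table 1 collects the results. We do not know whether Slope needs averaging to reach the fast excess risk.

*Table 1. Worst-case rates over convex Lipschitz losses with restricted curvature, for $n\gtrsim d^2$.*

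| Estimator | Quantity | Rate |
|---|---|---|
| L1, Slope | squared L2 error | $(k/n)\log(ep/k)$ |
| Group L1-L2 | squared L2 error | $(s/n)\log(eG/s)+m_s/n$ |
| L1, best tuning ($p\ge n^2$) | excess risk | $k\sqrt{\log(p)/n}$ |
| Averaged L1 or Slope ($n,R\le p$) | expected excess risk | at most $(k/n)\log p$ |

# Appendices

## A Preliminary results

### A.1 Known facts

**Fact 1** (Shapiro et al., 2009, Theorem 7.47). Under Assumption 1, every element of $\partial\mathcal L(\beta)$ is the mean of a score at $\beta$.

**Fact 2** (Bartlett et al., 2005, Theorem 2.1). Let $\mathcal F$ be a class of functions with values in $[0,B]$ and variance at most $V$. With probability at least $1-e^{-t}$,
$$\sup_{\varphi\in\mathcal F}\Big\{\mathbb E\varphi(z)-\frac1n\sum_i\varphi(z_i)\Big\}\le4\,\mathbb E\sup_{\varphi\in\mathcal F}\frac1n\sum_i\varepsilon_i\varphi(z_i)+\sqrt{\frac{2Vt}n}+\frac{4Bt}{3n}.$$

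**Fact 3** (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Let $\phi_1,\dots,\phi_n$ be 1-Lipschitz and vanish at $0$. For bounded $A\subset\mathbb R^n$,
$$\mathbb E\sup_{a\in A}\sum_i\varepsilon_i\phi_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\varepsilon_ia_i .$$

**Fact 4** (Vershynin, 2018, Sections 2.6, 7.4, 8.5 and 8.6). Let $T\ni0$ lie in the L2 ball of radius $r$.

- (a) The mean of $n$ independent centered variables with $\psi_2$ norm at most $v$ has $\psi_2$ norm at most $Cv/\sqrt n$.
- (b) An $r/2$-separated subset of $T$ has at most $\exp(Cw(T)^2/r^2)$ points.
- (c) Let $X$ be centered, with $\|\langle X,u\rangle\|_{\psi_2}\le v$ for all unit $u$. Then $\mathbb E\sup_{h\in T}\langle X,h\rangle\le Cv\,w(T)$. With probability at least $1-\delta/2$, we also have $\sup_{h\in T}|\langle X,h\rangle|\le Cv\big(w(T)+r\sqrt{\log(2/\delta)}\big)$.

### A.2 A bound for sorted sub-Gaussian groups

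The next lemma is a variant of bounds in Bellec et al. (2018) and Dedieu (2019).

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $X_1,\dots,X_n$ be independent centered vectors such that $\|\langle X_i,u\rangle\|_{\psi_2}\le2M$ for every unit $u$ supported on one group. Let $\xi$ be their average. For $t\ge0$, with probability at least $1-\delta e^{-t}/2$,*
$$|\langle\xi,h\rangle|\le\frac{\sqrt{1+t}}2\Big(\Lambda\|h\|_2+\sum_{j>s}\lambda_j|h|_{(j)}\Big)\qquad\text{for all }h\in\mathbb R^p .$$

**Proof.** The unit sphere of a group $J$ has a $1/2$-net with at most $5^{|J|}$ points. The norm $\|\xi_J\|_2$ is at most twice the maximum of $\langle\xi,u\rangle$ over this net. By Fact 4(a), for some absolute constant $C$, the variables
$$Y_J=\frac{n\|\xi_J\|_2^2}{CM^2}-3|J|$$
therefore satisfy $\mathbb Ee^{Y_J}\le2\cdot5^{|J|}e^{-3|J|}\le1$.

By Markov's inequality, $\sum_Je^{Y_J}\le2Ge^t/\delta$ with the stated probability. On this event, Jensen's inequality shows that any $j$ of the $Y_J$ sum to at most $j\log(2Ge^t/(j\delta))$. Since $d_j\ge j$, the choice $C_0^2=12C$ gives
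$$\sum_{l\le j}|\xi|_{(l)}^2\le\frac{3CM^2(1+t)d_j}{n}=\frac{1+t}4\,j\lambda_j^2\qquad\text{for all }j .$$
In particular $|\xi|_{(j)}\le\sqrt{1+t}\,\lambda_j/2$. Finally, $|\langle\xi,h\rangle|\le\sum_j|\xi|_{(j)}|h|_{(j)}$. We bound the first $s$ terms by the Cauchy–Schwarz inequality and the others one by one. ∎

## B Proof of Theorem 1

Each regularization in (2) has the form $\Omega(\beta)=\sum_j\omega_j|\beta|_{(j)}$, with non-increasing weights such that
$$\omega_j\ge\lambda_j\ \text{ for }j>s,\qquad\Big(\sum_{j\le s}\omega_j^2\Big)^{1/2}\le\tfrac32\Lambda .$$
For constant weights this is clear. For Slope, $k!\ge(k/e)^k$ gives $\sum_{j\le k}d_j/j\le d_k+k\le2d_k$. We put $\Omega_>(h)=\sum_{j>s}\omega_j|h|_{(j)}$.

The value $\Omega(\beta^*+h)$ is the maximum of the weighted sum of group norms over all assignments of weights to groups. Assign $\omega_1,\dots,\omega_s$ to $s$ groups containing the support of $\beta^*$, in decreasing order of the norms of $\beta^*$. Assign the other weights in decreasing order of the norms of $h$. Among the remaining groups, the $(j-s)$-th largest norm of $h$ is at least $|h|_{(j)}$. Hence
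$$\Omega(\beta^*)-\Omega(\beta^*+h)\le\tfrac32\Lambda\|h\|_2-\Omega_>(h).\tag{7}$$

Let $\xi=\frac1n\sum_ig^*(z_i)$. Inequality (4) reads $D_n(\hat h)+\langle\xi,\hat h\rangle\le\Omega(\beta^*)-\Omega(\hat\beta)$. By Lemma 1 with $t=0$ and by (7), with probability at least $1-\delta/2$,
$$D_n(\hat h)+\tfrac12\Omega_>(\hat h)\le2\Lambda\|\hat h\|_2 .$$
Both terms on the left are non-negative. This gives the bound on $D_n(\hat h)$, as well as $\Omega(\hat h)\le(\frac32+4)\Lambda\|\hat h\|_2$. ∎

## C Proofs of the restricted strong convexity conditions

### C.1 Proof of Theorem 3

**Step 1: a hinge loss below $D$.** Let $h_0$ minimize $\bar D=\mathbb ED(\cdot,z)$ over $\mathcal C$. Since $\bar D$ is finite and convex, some $\bar\gamma\in\partial\bar D(h_0)$ satisfies $\langle\bar\gamma,h-h_0\rangle\ge0$ on $\mathcal C$. By Fact 1, $\bar\gamma=\mathbb E\gamma(z)$ for a score $\gamma$ of $D$ at $h_0$. Consider the tangent plane
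$$a_h(z)=D(h_0,z)+\langle\gamma(z),h-h_0\rangle=\langle\gamma(z),h\rangle-b(z),$$
where $b(z)=\langle\gamma(z),h_0\rangle-D(h_0,z)$.

By convexity, $D(h,z)\ge a_h(z)$ for all $h$. Taking $h=0$ shows that $b(z)\ge0$. For $h\in\mathcal C$ we also have $D(h,z)\ge0$, so that
$$D(h,z)\ge\big(\langle\gamma(z),h\rangle-b(z)\big)_+,\qquad \mathbb Ea_h(z)=\bar D(h_0)+\langle\bar\gamma,h-h_0\rangle\ge\mu .$$

**Step 2: truncation.** Let $\psi_h=\min\{(a_h)_+,B\}$. Since $b\ge0$, hypothesis (ii) gives, for $h\in\mathcal C$,
$$\mathbb E\psi_h\ge\mathbb Ea_h-\mathbb E(a_h-B)_+\ge\tfrac34\mu .$$
Put $\varphi_h=t_h\psi_h$, with $t_h=3\mu/(4\mathbb E\psi_h)\in(0,1]$. Then $\varphi_h(z)\le D(h,z)$. Moreover, $\varphi_h$ takes values in $[0,B]$ and has mean $3\mu/4$, so its variance is at most $3B\mu/4$.

**Step 3: contraction.** Because $b\ge0$, the function $\psi_0$ is zero. The maps $x\mapsto\min\{(x-b(z_i))_+,B\}$ are 1-Lipschitz and vanish at $0$. Fact 3 and hypothesis (i) give
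$$\mathbb E\sup_{h\in\mathcal C}\frac1n\sum_i\varepsilon_i\varphi_h(z_i)\le\mathbb E\sup_{h\in\mathcal C\cup\{0\}}\frac1n\sum_i\varepsilon_i\psi_h(z_i)\le\mathbb E\sup_{h\in T}\frac1n\sum_i\varepsilon_i\langle\gamma(z_i),h\rangle\le\frac\mu{24}.$$

**Step 4: concentration.** Apply Fact 2 with $t=n\mu/(24B)$. With probability at least $1-e^{-t}$, for all $h\in\mathcal C$,
$$D_n(h)\ge\frac1n\sum_i\varphi_h(z_i)\ge\frac{3\mu}4-\frac\mu6-\frac\mu4-\frac\mu{18}>\frac\mu4 .\qquad∎$$

### C.2 Proof of Corollary 1

Let $h_1,\dots,h_N$ be a maximal $r/2$-separated subset of $\{h\in T:\|h\|_2=r\}$. This set is covered by the closed convex sets
$$\mathcal C_j=\{h\in T:\|h-h_j\|_2\le r/2\}.$$
On $\mathcal C_j$ we have $\|h\|_2\ge r/2$, hence $\mathbb ED(h,z)\ge\mu$. We apply Theorem 3 to each $\mathcal C_j$, take a union bound, and bound $N$ by Fact 4(b).

For the last claim, we use $(x-B)_+\le x^2/(4B)$. The left side of (ii) is then at most $v^2r^2/(4B)=\mu/4$. ∎

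### C.3 Proof of Theorem 2

Fix an integer $l\ge0$ such that $r=2^lr_n\le r^*$, and let
$$T=\{h:\ \|h\|_2\le r,\ \Omega(h)\le6\Lambda r\}.$$
We check the hypotheses of Corollary 1 for the loss (5). Its scores are $\gamma=g-g^*$, where $g$ is a score of $f$.

*Curvature.* The points of $T$ with $\|h\|_2\ge r/2$ belong to $\Gamma(12)$, so Assumption 3 applies to them.

*Hypothesis (i) and the width.* For $\xi$ as in Lemma 1, $\sup_{h\in T}\langle\xi,h\rangle\le\frac72\sqrt{1+t}\,\Lambda r$ with probability at least $1-e^{-t}$. Integrating gives
$$\mathbb E\sup_{h\in T}\langle\xi,h\rangle\le\tfrac72\sqrt2\,\Lambda r\le5\Lambda r .$$
With $X_i=\varepsilon_i\gamma(z_i)$, this proves (i) as soon as $r\ge480\Lambda/\kappa$, which holds for $C_1\ge480C_0$. With $X_i\sim\mathcal N(0,M^2I_p)$, it gives $w(T)\le5C_0\sqrt d\,r$.

*Hypothesis (ii).* Corollary 1 with $v=2\sigma$ allows $B=16\sigma^2/\kappa$. On the other hand, the $j$-th largest group has size at most $m_j/j$. For $h\in T$, the rearrangement inequality gives
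$$\|h\|_1\le\sqrt{m_s}\,\|h\|_2+\sum_{j>s}\sqrt{m_j/j}\;|h|_{(j)}\le\sqrt d\,r+\frac{\sqrt n}{C_0M}\,\Omega(h)\le7\sqrt d\,r .$$
Thus $B=14L\sqrt d\,r$ is also allowed. With the smaller of the two values, definition (3) yields
$$\frac{n\kappa r^2}{96B}=\max\Big\{\frac{n\kappa^2r^2}{1536\,\sigma^2},\ \frac{n\kappa r}{1344\,L\sqrt d}\Big\}\ge\frac{2^lC_1d}{1536}.$$

For $C_1$ large enough, the probability in Corollary 1 is at most $\exp(-2^{l+1}d)$. Since $d\ge2+\log(1/\delta)$, these probabilities sum over $l$ to at most $\delta/2$.

Outside these events, take $h\in\Gamma(6)$ with $\|h\|_2\ge r_n$. Let $r$ be the largest number of the form $2^lr_n$ which does not exceed $\min\{\|h\|_2,r^*\}$. The vector $rh/\|h\|_2$ lies in the corresponding set $T$. As $D_n$ is convex and $D_n(0)=0$,
$$D_n(h)\ge\frac{\|h\|_2}{r}\cdot\frac{\kappa r^2}{16}\ge\frac\kappa{32}\|h\|_2\min\{\|h\|_2,r^*\}.\qquad∎$$

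## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** We work on the events of Theorems 1 and 2. If $\|\hat h\|_2\ge r_n$, then
$$\frac{\kappa r_n}{32}\|\hat h\|_2\le D_n(\hat h)\le2\Lambda\|\hat h\|_2 .$$
This contradicts $r_n\ge480\Lambda/\kappa$. The bound on $\Omega(\hat h)$ follows from $\hat h\in\Gamma(6)$. ∎

**Proof of Theorem 5.** By optimality and Fact 1, there is a score $g^*$ at $\beta^*$ whose mean $\bar g$ satisfies $\langle\bar g,h\rangle\ge0$ on $T$. Put
$$D(h,z)=f(\beta^*+h,z)-f(\beta^*,z)-\langle g^*(z)-\bar g,h\rangle .$$
Then $D(h,z)\ge\langle\bar g,h\rangle\ge0$ on $T$, and $\mathbb ED(h,z)=\mathcal L(\beta^*+h)-\mathcal L(\beta^*)$.

The scores of $D$ have $\psi_2$ norm at most $3\sigma$ in every unit direction. By Fact 4(a) and (c), hypothesis (i) holds with $\mu=\kappa r^2/4$ if the constant in the theorem is large enough. We apply Corollary 1 with $B=36\sigma^2/\kappa$. With probability at least $1-\delta/2$, we get $D_n(h)\ge\kappa r^2/16$ for all $h\in T$ of norm $r$.

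Let $\xi=\frac1n\sum_ig^*(z_i)-\bar g$. By Fact 4(c), with probability at least $1-\delta/2$, we have $|\langle\xi,h\rangle|\le\kappa r^2/32$ on $T$. On both events,
$$\mathcal L_n(\beta^*+h)-\mathcal L_n(\beta^*)=D_n(h)+\langle\xi,h\rangle>0$$
for all $h\in T$ of norm $r$. By convexity, the left side is also positive for all $h\in\Theta-\beta^*$ of larger norm. ∎

## E Proof of Theorem 6

The non-zero entries of $\beta^*$ will equal $3$, and we write all losses as functions of $h=\beta-\beta^*$. We subtract $\lambda\|\beta^*\|_1$ from the objective. Each coordinate then contributes at least $\lambda h_j$ to the penalty. Equality holds on the support when $h_j\ge-3$, and off the support when $h_j\ge0$.

Let $H(x)=x^2/2$ for $|x|\le2$, and $H(x)=2|x|-2$ otherwise. For a vector, $H$ denotes the sum over its entries. We write $\operatorname{dist}_1$ for the L1 distance, and set
$$\lambda_0=\frac1{32}\sqrt{\frac{\log p}n},\qquad q=2\lfloor k/8\rfloor\in[k/8,\,k/4].$$

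The loss is a sum over three disjoint blocks of coordinates, with independent randomness. Both the optimization problem and the excess risk split over the blocks, and each block has non-negative excess risk. It is therefore enough that, for each $\lambda$, one block gives the bound.

The *core* block is built in Sections E.3 and E.4. It uses at most $2q+2$ coordinates on the support and at most $p/4$ coordinates off the support.

### E.1 Large and small parameters

**Large $\lambda$.** At least $k/4$ support coordinates remain, and we give each of them the loss $H(h_j)$. If $\lambda\ge1/4$, every minimizer has $h_j\le-1/4$ on this block. The excess risk and the squared error are then at least $k/128$. This implies both (a) and (b).

**Small $\lambda$.** At least $p/2$ coordinates remain off the support. We give them the losses $H(h_j)-\zeta_jh_j$, where the $\zeta_j$ are independent signs. Let $\xi_j$ be the sample mean of $\zeta_j$, and let $t=8\lambda_0\le1$.

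We have $\cosh t\ge e^{t^2/3}$ and $\cosh 2t\le e^{2t^2}$. Also, $nt^2=(\log p)/16\ge12\log2$ for large $n$. The Paley–Zygmund inequality gives
$$\mathbb P(\xi_j\ge2\lambda_0)\ge\mathbb P\big(e^{tn\xi_j}\ge\tfrac12\cosh^nt\big)\ge\tfrac14e^{-2nt^2}=\tfrac14p^{-1/8}.$$
By a Chernoff bound, with probability at least $1-1/(2n)$, at least $p^{7/8}/16$ indices satisfy $\xi_j\ge2\lambda_0$.

If $\lambda\le\lambda_0$, the minimizer has $h_j=\xi_j-\lambda\ge\lambda_0$ at these indices. The excess risk and the squared error are then at least $n^{7/4}\lambda_0^2/32$. Since $k\le n$, this again implies (a) and (b).

It remains to treat $\lambda\in\mathcal I=[\lambda_0,1/4]$.

### E.2 Two tools

**Codes.** Let $m$ be even and $\theta\in(0,1)$. There are at least $e^{\theta^2m/4}$ vectors in $\{\pm1\}^m$ whose entries sum to zero and whose pairwise inner products are at most $\theta m$. To see this, take a maximal such family among the vectors of the form $(x,-x)$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-\theta^2m/4}$ of these vectors.

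**Breaking ties.** Both cores follow Feldman (2016) in using a codeword which the sample fails to penalize. This gives one bad minimizer, and the next lemma makes all minimizers bad. The idea of storing the sample in auxiliary coordinates is used in related lower bounds by Livni (2024) and by Burla and Livni (2026).

**Lemma 2.** *Let $z$ have a finite support with more than $n$ points, and let $f_0(h,z)$ be a convex loss. Let $\mathcal S$ be a set of empirical measures of $n$-samples. For each $S\in\mathcal S$, let $K_S$ be a compact convex set which contains a minimizer of the L1-penalized objective for every $\lambda\in\mathcal I$.*

*Append two support coordinates, with deviations $y=(y_1,y_2)$. For all small enough $\eta>0$, there is a convex loss*
$$f(h,y,z)=f_0(h,z)+H(y)-e(z)(y_1-y_2)+\eta\,\ell(h,y)$$
*with $|e|\le1$, $\mathbb Ee(z)=0$, and $\ell$ non-negative, 1-Lipschitz for the L1 norm and zero at the origin, which has the following property. For all $S\in\mathcal S$ and $\lambda\in\mathcal I$, every minimizer $(\hat h,\hat y)$ of the L1-penalized objective has $\operatorname{dist}_1(\hat h,K_S)\le\eta^{1/4}$.*

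**Proof.** Choose a centered function $e$ with $|e|\le1$ whose empirical means $u_S$, $S\in\mathcal S$, are distinct and non-zero. This is possible because no empirical measure equals the law of $z$, so only finitely many proper subspaces of centered functions are excluded. Put $u(y)=(y_1-y_2)/2$ and
$$\ell(h,y)=\max_{S\in\mathcal S}\Big(u_S\,u(y)-\tfrac12u_S^2+\eta^{1/4}\operatorname{dist}_1(h,K_S)\Big)_+ .$$
Observe that $u_{S'}u_S-\frac12u_{S'}^2=\frac12u_S^2-\frac12(u_S-u_{S'})^2$. For small $\eta$, it follows that $\ell(h,y)=u_S^2/2$ whenever $h\in K_S$ and $u(y)=u_S$. For small $\eta$ we also have $\ell(0,0)=0$.

Fix $S$ and $\lambda$, and let $F$ be the objective without the term $\eta\ell$. It is minimized at $(h^\circ,y^\circ)$ for some $h^\circ\in K_S$, where $y^\circ=(u_S-\lambda,-u_S-\lambda)$. Since $(\hat h,\hat y)$ minimizes $F+\eta\ell$,
$$\ell(\hat h,\hat y)\le\tfrac12u_S^2\qquad\text{and}\qquad F(\hat h,\hat y)\le\min F+\eta .$$
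The $y$-part of $F$ is convex, and near $y^\circ$ it equals a constant plus $\frac12\|y-y^\circ\|_2^2$. The second inequality thus gives $|u(\hat y)-u_S|\le\sqrt\eta$. The first one then gives
$$\eta^{1/4}\operatorname{dist}_1(\hat h,K_S)\le u_S\big(u_S-u(\hat y)\big)\le\sqrt\eta.\qquad∎$$

Both cores below are non-negative, zero at the origin and 3-Lipschitz. The modified loss is therefore 4-Lipschitz. Its excess risk is at least $\mathbb Ef_0(h,z)+H(y)$, so (6) is preserved.

### E.3 The core for part (a)

Let $h=(a,v)$, with $a\in\mathbb R^q$ on the support and $v\in\mathbb R^m$ off the support, where $m=2\lfloor p/8\rfloor\ge q$. Let $z$ be uniform on $\{1,\dots,2n\}$.

As $e^{m/16}\ge4^n$, we can assign distinct codewords $w_U\in\{\pm1\}^m$, with $\theta=1/2$, to all subsets $U\subset\{1,\dots,2n\}$. The probability vectors $\pi_U=(\mathbf 1+w_U)/m$ satisfy
$$\|\pi_U\|_2=\sqrt{2/m},\qquad\langle w_U,\pi_U\rangle=1,\qquad\langle w_{U'},\pi_U\rangle\le\tfrac12\quad\text{for }U'\ne U .$$
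Define the closed convex cone
$$\mathcal K=\big\{(a,v):\ t=-\langle\mathbf 1,a\rangle\ge0,\ \ v\in\tfrac t2\operatorname{conv}\{\pi_U\}\big\}$$
and the loss
$$f_0(h,z)=H(a)+\operatorname{dist}_1(h,\mathcal K)+\max_{U\not\ni z}\big\langle w_U-\tfrac12\mathbf 1,\,v\big\rangle_+ .$$

*Curvature.* Let $\|h\|_\infty\le1$, and let $(a',v')\in\mathcal K$ attain $\Delta=\operatorname{dist}_1(h,\mathcal K)$. Then $\|v'\|_2\le(\sqrt q\|a\|_2+\Delta)/\sqrt{2m}$ and $\|v\|_2\le\sqrt m$. Hence
$$\|v\|_2^2\le\|v\|_2\|v'\|_2+\Delta\le\|v\|_2\|a\|_2+2\Delta .$$
It follows that $\|v\|_2^2\le\|a\|_2^2+4\Delta$, and so $\|h\|_2^2\le4f_0(h,z)$. This proves (6).

*A bad minimizer.* The linear form $\langle\mathbf 1,v\rangle+\frac12\langle\mathbf 1,a\rangle$ vanishes on $\mathcal K$ and is 1-Lipschitz. Its absolute value is thus at most $\operatorname{dist}_1(h,\mathcal K)$. For $\lambda\in\mathcal I$, the objective is at least
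$$H(a)+\operatorname{dist}_1(h,\mathcal K)+\lambda\langle\mathbf 1,a\rangle+\lambda\langle\mathbf 1,v\rangle\ge H(a)+\tfrac\lambda2\langle\mathbf 1,a\rangle\ge-\frac{q\lambda^2}8 .$$

Let $U$ be the set of observed values, and consider $h_\lambda=(-\frac\lambda2\mathbf 1,\frac{\lambda q}4\pi_U)\in\mathcal K$. For an observed $z$, the maximum in $f_0$ involves only sets different from $U$, so it vanishes at $h_\lambda$. Hence $h_\lambda$ attains the lower bound and is a minimizer.

A new observation falls outside $U$ with probability at least $1/2$. For such an observation, the maximum at $h_\lambda$ is at least $\lambda q/8$. The excess risk is therefore at least $\lambda_0q/16$ on the whole segment $K_S=\{h_\lambda:\lambda\in\mathcal I\}$. Lemma 2 with small $\eta$ proves (a).

### E.4 The core for part (b)

Let $h=(a,b)\in\mathbb R^q\times\mathbb R^q$, with all coordinates on the support. Set
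$$A=\Big(\frac{q}{768\,n\lambda_0}\Big)^{1/9},\qquad\rho=A\lambda_0,\qquad\theta=\frac1{8A^4},\qquad\tau=\rho\sqrt{2\theta q}.$$
The condition on $k$ gives $A\ge1$, and then $\rho\le A^9\lambda_0\le1/2$. Take codewords $w_1,\dots,w_N\in\{\pm1\}^q$ for this $\theta$, with $N\ge e^{\theta^2q/4}=e^{3\rho n}$.

Let $z$ be a random subset of $\{1,\dots,N\}$ which contains each index independently with probability $\rho$. Define
$$P=\rho\operatorname{conv}\{0,w_1,\dots,w_N\},\qquad Q(b)=\max\{\langle x,b\rangle:\ \|x\|_\infty\le1,\ \|x\|_2\le\tau\},$$
$$f_0(h,z)=\max\{H(a),Q(b)\}+\operatorname{dist}_1(b,P)+\max_{i\in z}\big(\langle w_i,b\rangle-\theta\rho q\big)_+ ,$$
where an empty maximum is zero.

*Curvature.* Let $\|h\|_\infty\le1$. Let $\Delta=\operatorname{dist}_1(b,P)$, and let $E$ be the expectation of the last term of $f_0$. Then $E\ge\rho(\max_i\langle w_i,b\rangle-\theta\rho q)_+$. Comparing $b$ with a nearest point of $P$ gives
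$$\|b\|_2^2\le\rho\max_i\langle w_i,b\rangle_++\Delta\le\tfrac12\tau^2+E+\Delta .$$
If $\|b\|_2\ge\tau$, this yields $\|b\|_2^2\le2(E+\Delta)$. Otherwise, the choice $x=b$ shows that $\|b\|_2^2\le Q(b)$. In both cases $\|b\|_2^2\le2\mathbb Ef_0$. Also $\|a\|_2^2\le2\mathbb Ef_0$, which proves (6).

*A bad minimizer.* The probability that every index belongs to some observation is at most
$$\exp\big(-N(1-\rho)^n\big)\le\exp(-e^{\rho n})\le\frac1{2n}.$$
Let $\mathcal S$ consist of the samples which miss at least one index, and for each of them choose a missed index $i$.

The form $\langle\mathbf 1,b\rangle$ vanishes on $P$. As in Section E.3, for $\lambda\in\mathcal I$ the objective is at least $H(a)+\lambda\langle\mathbf 1,a\rangle\ge-q\lambda^2/2$. This value is attained at $h_\lambda=(-\lambda\mathbf 1,\rho w_i)$. Indeed, the last two terms of $f_0$ vanish there for every observation, and
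$$Q(\rho w_i)\le\tau\rho\sqrt q=\tfrac12q\lambda_0^2\le H(-\lambda\mathbf 1).$$

Every point of the segment $K_S=\{h_\lambda:\lambda\in\mathcal I\}$ has squared norm at least $A^2\lambda_0^2q$. Since $A^2\ge c\,(k^2/(n\log p))^{1/9}$, Lemma 2 with small $\eta$ proves (b). ∎

## F Proof of Theorem 7

**Step 1: leaving one point out.** Add an independent observation and put $N=n+1$. Draw independent signs $\varepsilon_1,\dots,\varepsilon_N$, and let $I=\{i:\varepsilon_i=1\}$ and $h_I=\hat\beta_I-\beta^*$. Write $\mathbb E_\varepsilon$ for the expectation over the signs, and define
$$b_i^\pm=\mathbb E_\varepsilon[\hat\beta_I\mid\varepsilon_i=\pm1].$$
The vector $b_i^-$ is the averaged estimator computed without $z_i$. Hence $\mathbb Ef(b_i^-,z_i)=\mathbb E\mathcal L(\bar\beta)$.

Let $g_i$ be the element of least norm of $\partial f(b_i^-,z_i)$. It depends on the data but not on the signs. Since $b_i^+-b_i^-=2\mathbb E_\varepsilon[\varepsilon_ih_I]$, convexity and Jensen's inequality give
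$$f(b_i^-,z_i)\le f(b_i^+,z_i)-\langle g_i,b_i^+-b_i^-\rangle\le2\,\mathbb E_\varepsilon\big[\mathbf 1_{i\in I}\,f(\hat\beta_I,z_i)-\varepsilon_i\langle g_i,h_I\rangle\big].$$
We subtract $f(\beta^*,z_i)$, average over $i$ and take expectations. This gives $\mathbb E\mathcal L(\bar\beta)-\mathcal L(\beta^*)\le\mathbb EX$, where
$$X=\frac2N\sum_{i\in I}\big\{f(\hat\beta_I,z_i)-f(\beta^*,z_i)\big\}-2\langle\xi,h_I\rangle,\qquad\xi=\frac1N\sum_{i=1}^N\varepsilon_ig_i .$$

**Step 2: bounding $X$.** Since $\|h_I\|_1\le3R$, we always have $X\le12LR$. Let $\Omega'$ and $\Lambda'\le\Lambda$ denote the values of $\Omega$ and $\Lambda$ for sample size $N$. Consider the following three events.

- $|I|\ge N/4$. By Hoeffding's inequality, this fails with probability at most $e^{-n/8}$.
- $\|h_I\|_2\le4r_n$. Conditionally on a set $I$ with $|I|\ge N/4$, this fails with probability at most $\delta$ by Theorem 4. Indeed $r_{|I|}\le4r_n\le r^*$, and the cones do not depend on the sample size.
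- $2|\langle\xi,h\rangle|\le\Lambda'\|h\|_2+\Omega'_>(h)$ for all $h$. Conditionally on the data, this fails with probability at most $\delta/2$ by Lemma 1, because $\|g_i\|_\infty\le L$.

Suppose that all three hold, and let $\alpha=2\sqrt{|I|/N}\in[1,2]$. By optimality of $\hat\beta_I$, the first term of $X$ is at most $\alpha\{\Omega'(\beta^*)-\Omega'(\hat\beta_I)\}$. Inequality (7) then gives
$$X\le\alpha\big(\tfrac32\Lambda'\|h_I\|_2-\Omega'_>(h_I)\big)+\Lambda'\|h_I\|_2+\Omega'_>(h_I)\le4\Lambda\|h_I\|_2\le16\Lambda r_n .$$
Combining this with $X\le12LR$ on the complementary event proves the theorem. ∎
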